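# Exact Non-Parametric Source Localization from a Survey Path of Finite Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile sensor measures the total energy of $K$ sources, each of which attenuates with distance according to its own unknown Lipschitz law. Such fields are not bandlimited and have infinitely many degrees of freedom, so it is not clear that a path of finite length can determine them. It is shown that a lawnmower path with a small random dither at every scale does so. Once the number of legs exceeds a threshold that is independent of the desired accuracy, the readings determine the source locations exactly, together with the field between the legs away from the sources, and the inverse map is Lipschitz. With $M$ noisy readings on this fixed path, any fixed number of separated sources is localized with mean squared error (MSE) $\mathcal O(\sigma^2/M+1/M^2)$. No placement of sensors improves the first term. The main tool is a spectral gap theorem: $N$ dithered legs integrate the product of two arbitrary square-integrable radial functions with error $\mathcal O(N^{-1/3})$, simultaneously for all nondegenerate pairs of centers.

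## I. Introduction

Acoustic, chemical and radioactive sources are often sought with a single vehicle that records intensity as it moves. The attenuation law is seldom known in these tasks. Moreover, readings are cheap while travel is expensive. Most multi-source methods assume a parametric law, possibly with an uncertain exponent [1], [2]. Recent uniqueness results for radial sources use time traces of a known diffusion equation [3].

Chen and Mitra [4], [5], building on work on underwater robotic search [6], dispensed with the propagation model by factorizing a matrix of energy samples. For one source and a fully sampled grid of $M$ points, they obtained an MSE of $\mathcal O(M^{-1.5}+\sigma^2M^{-0.5})$. They left the theory for several sources open. Semiparametric estimators for one source were studied in [7]. In these error bounds, accuracy comes from filling a two-dimensional region with samples. A vehicle that visits $M$ evenly spread samples travels a distance of order $\sqrt M$.

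Reconstruction from curves is understood for bandlimited fields, where the required path length grows with the bandwidth [8], [9]. A field with an unknown attenuation law has no finite bandwidth. A path of length $N$ leaves gaps of width about $1/N$, and interpolating across them leaves an error of that order, however many readings are taken.

This paper shows that the error floor can be removed. The obstacle is aliasing: rapid oscillations in the profile of one source may cancel those of the others on every leg. To exclude this at all frequencies, the maps that convert the distance from one source into the distance from another, one map for each leg, must behave like an expander. These maps are monotone. Monotone expanders of bounded degree were constructed by Bourgain and Yehudayoff [10] from Möbius maps, and Dvir and Wigderson [11] drew attention to the absence of a probabilistic construction. Here the maps cannot be prescribed, because they depend on the unknown sources.

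We therefore give a random construction that works for all source positions at once. The coarse scales of the dither destroy short cycles, and a finer scale then supplies independent random phases. The second step follows the work of Bilu and Linial [12] and of Mohanty, O'Donnell and Paredes [13] on randomly signed graphs.

The paper has three results.

- A path of length $N+\mathcal O(1)$ reproduces area correlations between arbitrary profiles, at all frequencies (Theorem 1).
- A path of finite length determines the locations of several sources with different unknown profiles, exactly and with Lipschitz stability (Theorem 2).
- On this path, the parametric rate $\sigma^2/M$ is attained (Theorem 3).

Section II describes the field and the path. Section III states the correlation theorem, Section IV applies it to localization, and Section V concludes. The proofs are in the appendices.

*Notation:* Points of the plane are written $z=(x,y)$, and $|z|$ is the Euclidean norm. For functions of one variable, $\|f\|_p$ is the $L^p(\mathbb R)$ norm. For operators, $\|T\|$ is the spectral norm. Positive constants $c,C$ may change between lines and never depend on $N$, $M$ or $\sigma$.

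## II. System Model

Let $\mathcal A=(0,1)^2$ be the target area. A configuration $\omega=(s_k,h_k)_{k\le K}$ consists of locations $s_k\in\mathbb R^2$ and profiles $h_k:[0,\infty)\to\mathbb R$. It generates the field

$$F_\omega(z)=\sum_{k=1}^K h_k(|z-s_k|).$$

The sources may lie inside or outside $\mathcal A$. The location error $d(\omega,\omega')$ is the minimum of $\max_k|s_k-s'_k|$ over relabelings.

**Definition 1 (Admissible Class).** A set $\mathcal F$ of configurations is admissible if:

1. the profiles have a common Lipschitz constant $\Lambda$, and $\mathcal F$ is compact under convergence of locations and locally uniform convergence of profiles;
2. the $K$ locations of each configuration are distinct;
3. no term $h_k(|z-s_k|)$ coincides on $\mathcal A$ with a polynomial of degree at most $12K$.

Some condition like the third is necessary. For instance, if all profiles have the form $c_k-r^2$, the field reveals only the centroid of the sources. The model of [4] is covered when the sources are separated: take sources in $\overline{\mathcal A}$ with a fixed minimum separation, and all $\Lambda$-Lipschitz profiles with $h_k(0)\ge c$ that vanish for $r\ge1/2$. Long-tailed and non-monotone profiles are also allowed.

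To define the path, fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $(-3,3)$. Put $\kappa(t)=\max(1-|t|,0)$.

**Definition 2 (Dithered Survey).** Let the variables $Y_j$ be uniform on $[0,1]$, and let the variables $\xi_{j,\nu,n}$ have density $\kappa$, all independently. For $j=1,\dots,N$, the $j$th leg is the graph over $[0,1]$ of

$$\gamma_j(x)=\frac{j-Y_j}{N}+\sum_{\nu\ge1}w_\nu\sum_{n\in\mathbb Z}\xi_{j,\nu,n}\,\psi(2^\nu x-n),\qquad w_\nu=\frac{2^{-\nu}}{N\nu^2}.\tag{1}$$

The survey measure $\mu$ is given by $\int W\,d\mu=N^{-1}\sum_j\int_0^1W(x,\gamma_j(x))\,dx$. We write $\|W\|_\mu$ for the $L^2(\mu)$ norm.

At most six bumps of each scale overlap. Hence the dither has height at most $6/N$, each leg is $C^1$, and for $b\ge1$,

$$|\gamma_j'|\le C/N,\qquad |\gamma_j'(x)-\gamma_j'(x')|\le C/b\quad\text{if }|x-x'|\le2^{-b}.\tag{2}$$

Joining consecutive legs at alternate ends gives a path of length $N+\mathcal O(1)$. Its distribution depends only on $N$.

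## III. Correlations Along the Path

### A. The Decorrelation Property

The main estimate holds for more general level sets than circles.

**Definition 3 (Regular Family).** A family $\mathcal U$ of pairs $(u,v)$ of $C^2$ functions on $\mathbb R^2$ is $A$-regular if:

1. $u(0)$, $v(0)$ and all first and second derivatives of $u,v$ are bounded by $A$ in absolute value;
2. $|u_x|$, $|v_x|$ and $|u_xv_y-u_yv_x|$ are at least $1/A$ everywhere;
3. for $0<\epsilon<1$, the family has an $\epsilon$-net in $C^1(\overline{\mathcal A})$ with at most $(A/\epsilon)^A$ elements.

**Theorem 1 (Decorrelation at All Frequencies).** *Let $\mathcal U$ be $A$-regular, and let $\chi$ be a Lipschitz function with compact support in $\mathcal A$. There is $C=C(A,\chi)$ such that, for $N\ge C$, with probability at least $1-Ce^{-N^{1/3}}$,*

$$\Big|\int\chi\,f(u)\,g(v)\,(d\mu-dz)\Big|\le CN^{-1/3}\|f\|_2\|g\|_2,\tag{3}$$

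$$\Big|\int\chi\,f(u)\,(d\mu-dz)\Big|\le CN^{-1/3}\|f\|_1,\tag{4}$$

*for all $(u,v)\in\mathcal U$ and all Borel functions $f,g$ whose norms on the right are finite.*

*Proof.* See Appendix A.

*Remark 1 (Monotone expansion).* Leg $j$ defines a monotone map $\phi_j$ from the value of $u$ to the value of $v$. Take $\chi\ge0$, and let $S$ be a subset of an interval on which the image of $\chi\,dz$ under $u$ has density at least $c$. Put $S'=\bigcup_j\phi_j(S)$. For large $N$, (3) and (4) give

$$c|S|\le C|S||S'|+CN^{-1/3}\sqrt{|S||S'|}.$$

Thus $|S'|\ge c\min(1,N^{2/3}|S|)$, so finitely many random monotone maps expand all small sets. Since $|S'|\le CN|S|$, the same calculation shows that the exponent $1/3$ cannot be raised above $1/2$.

### B. The Radial Case

For $s=(x_s,y_s)$, let $D_\eta(s)$ be the set of $z\in[\eta,1-\eta]^2$ with $|x-x_s|\ge\eta$. Let $D_\eta(s,s')$ be the set of $z\in D_\eta(s)\cap D_\eta(s')$ with $|\det(z-s,z-s')|\ge\eta$.

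**Definition 4 (Accurate Measure).** A probability measure $\mu$ is $\eta$-accurate if the following holds for all $|s|,|s'|\le1/\eta$ and all weights $a$ with $|a|\le1$ and Lipschitz constant at most $1/\eta$. If $a$ is supported in $D_\eta(s,s')$, then

$$\Big|\int a\,f(|z-s|)\,g(|z-s'|)\,(d\mu-dz)\Big|\le\eta\|f\|_2\|g\|_2.\tag{5}$$

If $a$ is supported in $D_\eta(s)$, then

$$\Big|\int a\,f(|z-s|)\,(d\mu-dz)\Big|\le\eta\|f\|_1.\tag{6}$$

**Proposition 1 (Accuracy of the Survey).** *For each $\eta>0$ there is $C$ such that, for $N\ge C$, the survey measure is $\eta$-accurate with probability at least $1-Ce^{-N^{1/3}}$.*

*Proof.* See Appendix B.

## IV. Localization of an Arbitrary Number of Sources

### A. Cancellation Among Radial Terms

Let $L_k$ denote differentiation with respect to the polar angle about $s_k$. The operator $L_k^3+L_k$ annihilates radial functions about $s_k$ and their first derivatives. Let $\mathcal P$ be the space of real polynomials of degree at most $6K$ in each of $\zeta=x+\mathrm iy$ and $\bar\zeta$.

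**Lemma 1 (Only Polynomials Cancel).** *Let $s_1,\dots,s_n$ be distinct, with $n\le2K$. Suppose that $z_0$ is none of these points and lies on no line through two of them. If real distributions $F_k$ satisfy $(L_k^3+L_k)F_k=0$ and $\sum_kF_k\in\mathcal P$ near $z_0$, then each $F_k$ agrees near $z_0$ with an element of $\mathcal P$.*

*Proof.* See Appendix C.

The proof borrows two ideas from web geometry: such relations form a finite-dimensional space [14], and a symmetry can be made to act on that space [15].

### B. Exact and Stable Recovery

Let $\mathcal A_\rho(\omega)$ be the set of points of $\mathcal A$ at distance at least $\rho$ from the boundary and from the sources of $\omega$. A neighborhood of the sources must be excluded when the field is reconstructed, because small circles can miss the path.

**Theorem 2 (Recovery from a Finite Path).** *Let $\mathcal F$ be admissible and $\rho>0$. There are $N_0$ and $C$ such that, for $N\ge N_0$, with probability at least $1-Ce^{-N^{1/3}}$ over the path,*

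$$d(\omega,\omega')+\|F_\omega-F_{\omega'}\|_{L^2(\mathcal A_\rho(\omega))}\le C\,\|F_\omega-F_{\omega'}\|_\mu\qquad\text{for all }\omega,\omega'\in\mathcal F.\tag{7}$$

*In particular, two configurations whose fields agree on the path have the same source locations.*

*Proof.* See Appendix D.

### C. Squared Error Bound

Let $M$ be a multiple of $N$, and take readings at $M/N$ equally spaced abscissas on each leg. The readings are $F_\omega(z_m)+\mathsf n_m$. The noise variables are independent of each other and of the path, and satisfy $\mathbb Ee^{t\mathsf n_m}\le e^{\sigma^2t^2/2}$ for all $t$.

**Theorem 3 (MSE on a Fixed Path).** *Let $\mathcal F$ be admissible. There are $N_0$ and $C$ such that, for $N\ge N_0$, the path has the following property with probability at least $1-Ce^{-N^{1/3}}$. For every such $M$ and every $\sigma\ge0$, some estimator $\hat\omega$ satisfies*

$$\sup_{\omega\in\mathcal F}\mathbb E\,d(\hat\omega,\omega)^2\le C\Big(\frac{\sigma^2}{M}+\frac{N^2}{M^2}\Big).\tag{8}$$

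*Proof.* See Appendix E, where the estimator is constructed.

### D. Discussions

*Travel and Accuracy:* Taking $N=N_0$ fixes the travel distance, and the error still tends to zero as the sensor reads more often. The term $\sigma^2/M$ is optimal for Gaussian noise whenever the class allows small shifts of a source. Indeed, a shift by $\delta$ changes the field by at most $\Lambda\delta$. The Kullback–Leibler divergence between the two data distributions is then at most $M\Lambda^2\delta^2/(2\sigma^2)$, even if the sensors are placed adaptively anywhere in the plane.

*Failure of Straight Legs:* No finite set of horizontal lines satisfies (7) in general. Place two sources on a vertical line, so that $|z-s_1|^2-|z-s_2|^2$ equals a constant $c_j$ on leg $j$. Perturb the two profiles so that the field changes by

$$W_\lambda(z)=\frac c\lambda\big[\cos(\lambda|z-s_1|^2)-\cos(\lambda|z-s_2|^2)\big].$$

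For large $\lambda$, these perturbations stay in one admissible class. By Dirichlet's approximation theorem, there is a sequence $\lambda\to\infty$ along which every $\lambda c_j$ tends to $0$ modulo $2\pi$. Then $\|W_\lambda\|_\mu=o(1/\lambda)$, whereas the norm over the area is of order $1/\lambda$.

*Scope:* The threshold $N_0$ comes from a compactness argument. It depends on $\mathcal F$, and hence on the separation of the sources. The estimator searches a grid of dimension $2K$. It is different from the factorization algorithm of [4], about which no claim is made.

## V. Conclusions

A randomly dithered path of finite length carries enough information to localize several sources with unknown, unrelated attenuation laws. The recovery is exact without noise, and it attains the parametric rate with noise. Both facts rest on a spectral gap that holds at every frequency and for every nondegenerate pair of centers. The least number of legs as a function of $K$ remains open, as does the best exponent in (3), which lies between $1/3$ and $1/2$.

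## Appendix A: Proof of Theorem 1

Throughout, $N$ is large in terms of $A$ and $\chi$. Regard (1) as defined for all $x\in\mathbb R$, and let $\gamma_j^{<i}$ be its truncation to scales $\nu<i$.

Put $u_j(x)=u(x,\gamma_j(x))$, and define $v_j$ and $\chi_j$ likewise. By (2), $u_j$ and $v_j$ are $C^1$ diffeomorphisms of $\mathbb R$ with a common bi-Lipschitz constant $L\ge1$. This holds for all values of the random variables, and also for the truncated legs.

The map $(u,v)$ is a bi-Lipschitz diffeomorphism of the plane with Lipschitz Jacobian. To see this, use $(u,y)$ as coordinates and note that $|\partial v/\partial y|$ is then bounded below.

Define $T_j$ and $T$ by

$$\langle T_jf,g\rangle=\int\chi_j\,f(u_j)\,g(v_j)\,dx,\qquad T=\frac1N\sum_jT_j.$$

They act on $L^2[-R,R]$ for a fixed large integer $R$, and $\|T_j\|\le C$. Averaging over the $Y_j$ shows that $\mathbb E\mu$ equals Lebesgue measure on the support of $\chi$. Thus (3) asserts that $\|T-\mathbb ET\|\le CN^{-1/3}$.

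Let $E_b$ be the orthogonal projection that averages over dyadic intervals of length $2^{-b}$.

### A. Short Cycles Are Rare

**Lemma 2.** *Fix $(u,v)$ and $i\ge1$. Let $\phi_j$ send the value of $u$ on the graph of $\gamma_j^{<i}$ to the value of $v$ at the same point. Fix $r_0\in\mathbb R$, an even $q\ge2$, and labels $j_1,\dots,j_q$ with $j_t\ne j_{t+1}$. Put $r_t=\phi_{j_t}(r_{t-1})$ for odd $t$, and $r_t=\phi_{j_t}^{-1}(r_{t-1})$ for even $t$. Then, for $\delta\ge2^{-i}$,*

$$\mathbb P\{|r_q-r_0|\le\delta\}\le(CqiN)^q\,\delta^{1/2}.$$

*Proof.* Let $\Delta_t$ be the minimum of $1$ and all distances $|r_a-r_{a'}|$ with $a<a'\le t$ of equal parity. Put $D_t=\max(\Delta_t,20L2^{-i})$. We claim that

$$\mathbb ED_t^{-1/2}\le CtiN\;\mathbb ED_{t-1}^{-1/2}.\tag{9}$$

If $\Delta_{t-1}\le20L2^{-i}$, then $D_t=D_{t-1}$. Otherwise choose the integer $\nu$ with

$$\Delta_{t-1}/(20L)<2^{-\nu}\le\Delta_{t-1}/(10L),$$

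so that $1\le\nu<i$. Suppose that $t$ is odd; the even case is symmetric.

Let $\tilde x$ and $x_t$ be the abscissas at which $\gamma_{j_t}^{<\nu}$ and $\gamma_{j_t}^{<i}$ meet the curve $u=r_{t-1}$. Put $n=\lfloor2^\nu\tilde x\rfloor$ and $\xi=\xi_{j_t,\nu,n}$. Whatever the finer variables are, $|x_t-\tilde x|\le Cw_\nu\le2^{-\nu}$. Hence the bump multiplying $\xi$ equals $1$ at $x_t$.

Consider an earlier step $a$ on the same leg, taken at abscissa $x_a$. Since $a\le t-2$, its $u$-value is one of $r_0,r_2,\dots,r_{t-3}$. Therefore

$$|x_a-x_t|\ge\Delta_{t-1}/L\ge10\cdot2^{-\nu},$$

and the bump vanishes at $x_a$. Each leg meets each level curve exactly once. It follows that changing $\xi$ changes none of $r_0,\dots,r_{t-1},\nu,n$.

Consequently, the event that a given pair $(\nu,n)$ is selected is determined by the variables other than $\xi_{j_t,\nu,n}$. Condition on those variables. Implicit differentiation gives

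$$\frac{dr_t}{d\xi}=w_\nu\,\frac{u_xv_y-u_yv_x}{u_x+u_y(\gamma_{j_t}^{<i})'}.$$

This has constant sign and magnitude at least $cw_\nu$. So $r_t$ has conditional density at most $C/w_\nu$. For each $a<t$, the conditional mean of $|r_t-r_a|^{-1/2}$ is thus at most

$$Cw_\nu^{-1/2}\le CiN\,D_{t-1}^{-1/2}.$$

Now use $D_t^{-1/2}\le D_{t-1}^{-1/2}+\sum_{a<t}|r_t-r_a|^{-1/2}$, and sum over the disjoint selection events. This proves (9).

Finally, $D_0\ge1$, and the event in the lemma implies $D_q\le20L\delta$. Markov's inequality completes the proof. ∎

### B. Random Blocks on a Graph Without Short Cycles

The next lemma is a block version, with a weaker constant, of the random signing bound in [13].

**Lemma 3.** *Let $p\ge1$ be an integer and $h=\lceil p^{3/4}\rceil$. Consider a finite bipartite graph with degrees at most $D$, where $1\le D\le p^3$, and with no cycle of length at most $2h+1$. Attach to the vertices mutually orthogonal spaces of total dimension $n$. For each edge $e$, let $X_e$ be a random operator from the space at its left end to the space at its right end. If the $X_e$ are independent, have mean zero and satisfy $\|X_e\|\le1$, then, for an absolute constant $C$,*

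$$\mathbb E\Big\|\sum_eX_e\Big\|^{2p}\le n\,(CD)^p.$$

*Proof.* Put $X=\sum_eX_e$, and expand $\mathbb E\operatorname{tr}(X+X^*)^{2p}$ over closed walks. A walk that uses some edge exactly once contributes zero. Any other walk contributes at most the dimension at its starting vertex. It suffices to show that at most $(CD)^p$ walks of the second kind start at a given vertex.

Cut such a walk at fixed times into $q\le3p^{1/4}$ segments of length at most $h$. Erasing the backtracking in a segment leaves a simple path with the same ends. The union $H$ of these paths is connected. The walk uses each edge of $H$ at least twice, so $H$ has $m\le p$ edges.

Since there are no short cycles, two of the paths meet in a subpath or not at all. A vertex of degree at least three in $H$ is therefore an end of one of the paths or of one of their pairwise intersections. There are at most $2q^2$ such vertices, each of degree at most $2q$. Deleting the edges at these vertices leaves a graph $H'$ with degrees at most two and with at least $m-4q^3$ edges.

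Fix $H$ and the ends of the segments. Give weight $\sqrt D$ to the edges of $H'$ and weight $1$ to all other edges of the original graph. Weigh a walk by the product over its steps.

Every ball of radius $h$ induces a tree, whose adjacency matrix has norm at most $2\sqrt D$. The weighted adjacency matrix of the ball therefore has norm at most $4\sqrt D$. So the walks of length $t\le h$ between two given vertices have total weight at most $(4\sqrt D)^t$. Hence all walks with the prescribed segment ends have total weight at most $(16D)^p$. Each walk being counted that produces $H$ has weight at least $D^{m-4q^3}$.

Encoding by depth-first search shows that there are at most $(4D)^m$ choices of $H$ with $m$ edges. There are at most $(p+1)^q$ choices of segment ends. The number of walks is thus at most

$$\sum_{m\le p}(4D)^m(p+1)^q(16D)^pD^{4q^3-m}\le(p+1)^{q+1}D^{4q^3}(64D)^p.$$

Since $q^3\le27p^{3/4}$ and $D\le p^3$, this is at most $(CD)^p$. ∎

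### C. One Band of Frequencies

**Lemma 4.** *Put $P_b=E_{4b}-E_b$. For every $C_1$ there is $C_2$ such that, for all large $N$, every fixed $(u,v)\in\mathcal U$ and every integer $b\ge N^{1/3}$,*

$$\mathbb P\{\|P_bTP_b\|>C_2N^{-1/3}\}\le2^{-C_1b}.$$

*Proof.* Let $i=\lceil b/3\rceil$ and $\ell=2^{-i}$.

*The graph.* For $e=(j,n)$ with $0\le n\le2^i$, define $T_e$ by inserting the factor $\kappa(2^ix-n)$ in the definition of $T_j$. Then $NT=\sum_eT_e$ and $\|T_e\|\le C$. Put $z_e=(n\ell,\gamma_j^{<i}(n\ell))$. Regard $e$ as an edge from the left vertex $\alpha=\lfloor u(z_e)/\ell\rfloor$ to the right vertex $\beta=\lfloor v(z_e)/\ell\rfloor$. There are at most $C2^i$ possible vertices, and the graph does not depend on the variables of scale $i$ or finer.

For a fixed integer $C_0$, put $J_\alpha=[(\alpha-C_0)\ell,(\alpha+C_0)\ell]$. If $C_0$ is large, then $T_e=1_{J_\beta}T_e1_{J_\alpha}$. These cutoffs commute with $P_b$.

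Color $e$ by the residues of $(n,\alpha,\beta)$ modulo a large constant. Within one color:

- distinct vertices on the same side have disjoint intervals;
- each leg has at most one edge at any vertex;
- distinct edges of one leg have indices $n$ at least four apart.

The number of colors is bounded, so it suffices to treat one of them. By the Schur test, a sum of blocks over a subgraph has norm at most its maximum degree times the largest block norm.

*Edges on short cycles.* Split the legs into at most $2N^{1/3}$ groups of size at most $D=\lceil N^{2/3}\rceil$. Put $m=2\lceil b^{3/4}\rceil+1$. Call an edge bad if it lies on a cycle of length at most $m$ formed by edges of its own group and color. Two parallel edges count as a cycle.

Consecutive edges of a cycle belong to different legs. If a cycle of length $q$ passes through the left vertex $\alpha$, the sequence of Lemma 2 started at $r_0=\alpha\ell$ satisfies $|r_q-r_0|\le C^q\ell$, because the maps $\phi_j$ are uniformly bi-Lipschitz. Right vertices are symmetric. Since $N\le b^3$, the probability that a given vertex meets a bad edge of a given group is at most

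$$\sum_{q\le m}N^q(CqiN)^q(C^q\ell)^{1/2}\le e^{Cb^{3/4}\log b}\,2^{-b/6}\le2^{-b/7}.$$

The groups are independent. The probability that this happens for at least $d_0$ groups is therefore at most $(b^32^{-b/7})^{d_0}$. Choose $d_0$ to be a large constant and sum over the vertices. Outside an event of probability $2^{-(C_1+1)b}$, the bad edges have maximum degree at most $d_0D$. Their total contribution then has norm at most $CD$.

*The remaining edges.* Condition on all variables except the $\xi_{j,i,n}$ whose index $n$ has the chosen residue. This fixes the graph and the bad edges. The operator $T_e$ now depends only on its own variable $\xi_{j,i,n}$, which translates its piece of the leg vertically. Hence the $T_e$ are conditionally independent.

Let $\gamma^\circ$ be that piece with the variable set to zero. The conditional mean $\bar T_e$ has the bilinear form

$$\iint\kappa(2^ix-n)\,\chi(x,y)\,\frac1{w_i}\kappa\Big(\frac{y-\gamma^\circ(x)}{w_i}\Big)f(u)\,g(v)\,dx\,dy.$$

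In the coordinates $(u,v)$, its kernel has Lipschitz constant at most $Cw_i^{-2}$. Therefore

$$\|P_b\bar T_eP_b\|\le\|\bar T_e(I-E_b)\|\le Cw_i^{-2}2^{-b}\le CN^2b^42^{-b/3}\le1/N.$$

So the conditional means contribute at most $1$ in total.

Within each group, apply Lemma 3 with $p=b$ to the blocks $P_b(T_e-\bar T_e)P_b/C$ on the edges that are not bad. The total dimension is at most $C2^{4b}$. By Markov's inequality, each group contributes at most $C\sqrt D$, outside an event of total probability $2^{-(C_1+1)b}$. Here $C$ depends on $C_1$.

Adding the three contributions over all colors gives

$$N\|P_bTP_b\|\le C\big(D+1+N^{1/3}\sqrt D\big)\le CN^{2/3}.\qquad∎$$

### D. Summation over the Bands

*Uniformity in $(u,v)$.* If $(u,v)$ changes by $\epsilon$ on $\overline{\mathcal A}$, each entry of $E_bTE_b$ in the basis of normalized indicators changes by at most $C2^b\epsilon$. Its norm therefore changes by at most $C4^b\epsilon$. Taking $\epsilon=8^{-b}$ reduces $\mathcal U$ to at most $2^{Cb}$ pairs, at the cost of an error $C2^{-b}$.

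Put $b_n=2^n\lceil N^{1/3}\rceil$. Apply this reduction with $b=4b_n$, and use Lemma 4 with $C_1$ large. With probability at least $1-Ce^{-b_0}$,

$$\|P_{b_n}TP_{b_n}\|\le CN^{-1/3}\qquad\text{for all }n\ge0\text{ and all }(u,v)\in\mathcal U.\tag{10}$$

*Low frequencies.* The matrix Hoeffding inequality [16] states that independent, mean-zero $n\times n$ matrices $X_1,\dots,X_N$ of norm at most $B$ satisfy

$$\mathbb P\Big\{\Big\|\sum_jX_j\Big\|\ge t\Big\}\le2n\,e^{-t^2/(8NB^2)}.$$

Together with the net, it gives, with probability at least $1-e^{-b_0}$ and uniformly over $\mathcal U$,

$$\|E_{b_1}(T-\mathbb ET)E_{b_1}\|\le C\sqrt{b_0/N}\le CN^{-1/3}.\tag{11}$$

The kernel of $\mathbb ET$ is Lipschitz, so $\|\mathbb ET-E_{b_1}(\mathbb ET)E_{b_1}\|\le C2^{-b_1}$.

*Separated frequencies.* The function $T_jE_bf$ is the product of a weight and a step function. The weight is $(\chi_j/|v_j'|)\circ v_j^{-1}$, and by (2) it oscillates by at most $C/b$ on intervals of length $2^{-2b}$. The step function has norm at most $C\|f\|_2$ and steps of length at least $c2^{-b}$. The dyadic intervals of length $2^{-2b}$ that contain a jump carry at most a fraction $C2^{-b}$ of its squared norm. The same reasoning applies to $T_j^*$, so

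$$\|(I-E_{2b})TE_b\|+\|E_bT(I-E_{2b})\|\le C/b.\tag{12}$$

*Summation.* With $\Pi_n=E_{b_{n+1}}-E_{b_n}$, telescoping gives the strongly convergent expansion

$$\begin{aligned}T-E_{b_1}TE_{b_1}={}&\sum_{n\ge1}\big(\Pi_nT\Pi_n+\Pi_nT\Pi_{n-1}+\Pi_{n-1}T\Pi_n\big)\\&+\sum_{n\ge1}\big(\Pi_nTE_{b_{n-1}}+E_{b_{n-1}}T\Pi_n\big).\end{aligned}$$

The first line consists of three orthogonal direct sums, each of norm at most $CN^{-1/3}$ by (10). The second line has norm at most $C\sum_n1/b_n\le CN^{-1/3}$ by (12). Together with (11), this proves (3).

### E. The Marginal Estimate

The image of $\chi\mu$ under $u$ has density

$$\frac1N\sum_j\frac{\chi_j}{|u_j'|}\big(u_j^{-1}(r)\big).$$

Its mean is the density of the image of $\chi\,dz$. The summands are bounded and independent. By (2), each changes by at most $C/b_0$ when $r$ moves by $2^{-b_0}$ and $u$ moves by $2^{-b_0}$ in $C^1(\overline{\mathcal A})$.

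Apply the scalar Hoeffding inequality on a net of $2^{Cb_0}$ pairs $(u,r)$. With probability at least $1-e^{-b_0}$, the two densities differ uniformly by at most $C(1/b_0+\sqrt{b_0/N})$. This proves (4). ∎

## Appendix B: Proof of Proposition 1

Take a locally finite smooth partition of unity $\{\chi_m\}$ subordinate to discs with centers $z_m$ and small radius $\tau$. Replace the weight $a$ by $\sum_ma(z_m)\chi_m$. This changes it by at most $\tau/\eta$, and its support stays in the corresponding set $D_{\eta/2}$.

For large $N$, the part of a leg where $|x-x_s|\ge\eta/2$ consists of at most two arcs. On each of them, $|z-s|$ is monotone with derivative bounded away from zero. By the Cauchy–Schwarz inequality, the replacement therefore changes (5) and (6) by at most $C(\eta)\tau$ times the respective norms. Take $\tau$ so small that $C(\eta)\tau\le\eta/2$.

It remains to treat finitely many fixed weights $\chi_m$, for those $(s,s')$ with $z_m\in D_\eta(s,s')$. Let $\ell_s$ be the affine Taylor polynomial of $|z-s|$ at $z_m$. Let $\theta$ be a fixed smooth function of compact support that equals $1$ on the unit disc. Put

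$$u(z)=\ell_s(z)+\theta\big((z-z_m)/\tau\big)\big(|z-s|-\ell_s(z)\big),$$

and define $v$ from $s'$ in the same way.

These functions equal the two distances on the support of $\chi_m$. Their gradients are everywhere within $C(\eta)\tau$ of their values at $z_m$, and they depend smoothly on four bounded parameters. For small $\tau$ they form a regular family, so Theorem 1 gives (5) for large $N$. For (6), use the pairs $(u,u+y)$ with $z_m\in D_\eta(s)$. ∎

## Appendix C: Proof of Lemma 1

We use one algebraic fact twice. If $\ell_1,\dots,\ell_n$ are pairwise independent linear forms in two variables, the $q_k$ are quadratic forms, and $m\ge3n-1$, then

$$\sum_k\ell_k^{m-2}q_k=0\quad\Longrightarrow\quad q_1=\dots=q_n=0.\tag{13}$$

To prove it, let $D_l$ be a nonzero directional derivative that annihilates $\ell_l$. The operator $\prod_{l\ne k}D_l^3$ kills every term except the $k$th. Each $D_l$ with $l\ne k$ lowers a positive order of vanishing along $\ell_k=0$ by exactly one. Since $m-2\ge3(n-1)$, the $k$th term survives unless $q_k=0$.

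*Finite dimension.* Let $\mathcal R$ be the complexified space of germs at $z_0$ of tuples $(F_k)$ satisfying the hypotheses. Put $m=12K+1$. Differentiate each equation $(L_k^3+L_k)F_k=0$ to order $m-3$, and the relation $\sum_kF_k\in\mathcal P$ to order $m$. This gives a linear system for the derivatives of order $m$ in terms of lower derivatives.

The vector fields $L_k$ are pairwise nonparallel at $z_0$. By (13), the matrix of the system is injective there, and hence nearby. So the vector $\mathbf w$ of all derivatives of order less than $m$ satisfies $\partial_x\mathbf w=A_1\mathbf w$ and $\partial_y\mathbf w=A_2\mathbf w$, with smooth matrices $A_1,A_2$. It follows that $\mathbf w$ is smooth and is determined by $\mathbf w(z_0)$. Thus $\dim\mathcal R<\infty$.

*Continuation.* The Laplacian $\Delta$ commutes with every $L_k$ and preserves $\mathcal P$, so it acts on $\mathcal R$. Hence some nonzero polynomial in $\Delta$ annihilates $\mathcal R$.

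In polar coordinates about $s_k$, we have $F_k=\sum_{|j|\le1}f_{kj}(r)e^{\mathrm ij\varphi}$. Each $f_{kj}$ therefore solves a monic linear differential equation with analytic coefficients on $(0,\infty)$. So $F_k$ extends analytically to $\mathbb R^2\setminus\{s_k\}$. The relation $\sum_kF_k=P\in\mathcal P$ persists, and it shows that $F_k=P-\sum_{l\ne k}F_l$ is analytic at $s_k$ as well.

*Nilpotence.* Suppose that $(F_k)\in\mathcal R$ is an eigenvector of $\Delta$ with eigenvalue $\lambda^2\ne0$. Then $P=0$. Each $F_k$ is a combination of the regular Bessel solutions of angular order at most one. With $\theta_t=(\cos t,\sin t)$, it can be written

$$F_k(z)=\int_0^{2\pi}q_k(t)\,e^{\lambda\theta_t\cdot(z-s_k)}\,dt$$

for a trigonometric polynomial $q_k$.

Differentiating $\sum_kF_k=0$ at $z=0$ shows that all Fourier coefficients of $\sum_kq_k(t)e^{-\lambda\theta_t\cdot s_k}$ vanish. Identify $s_k$ with a complex number and continue in $\tau=e^{\mathrm it}$. We obtain

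$$\sum_k\tilde q_k(\tau)\,e^{-\lambda(\tau\bar s_k+s_k/\tau)/2}=0\qquad(\tau\ne0),$$

where the $\tilde q_k$ are Laurent polynomials. Along a generic ray to infinity, the exponentials have distinct growth rates. So all $q_k$ vanish, a contradiction. Hence $\Delta$ is nilpotent on $\mathcal R$.

*Degree.* The Taylor series of $F_k$ at $s_k$ contains only monomials $(\zeta-s_k)^a(\bar\zeta-\bar s_k)^b$ with $|a-b|\le1$. A power of $\Delta=4\partial_\zeta\partial_{\bar\zeta}$ annihilates it, so $F_k$ is a polynomial.

Let $m'$ be the largest degree in $\zeta$ among the $F_k$, and suppose that $m'>6K$. The coefficient of $\zeta^{m'}$ in their sum gives

$$\sum_k(\bar\zeta-\bar s_k)^{m'-1}q_k(\bar\zeta)=0,$$

where $\deg q_k\le2$ and not all $q_k$ vanish. After homogenization, this contradicts (13). For real $F_k$, the degree in $\bar\zeta$ equals the degree in $\zeta$. Thus $F_k\in\mathcal P$. ∎

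## Appendix D: Proof of Theorem 2

By Proposition 1, it suffices to find $\eta>0$ such that every $\eta$-accurate measure satisfies (7) with $C=1/\eta$. Suppose that there is no such $\eta$. Then there are $(1/n)$-accurate measures $\mu_n$ and configurations $\omega_n=(s_{k,n},h_{k,n})_k$ and $\omega_n'=(s'_{k,n},g_{k,n})_k$ in $\mathcal F$ with

$$\|F_{\omega_n}-F_{\omega'_n}\|_{\mu_n}<\delta_n/n,\tag{14}$$

where $\delta_n>0$ is the left side of (7). The $\delta_n$ are bounded. Pass to a subsequence along which $\omega_n\to\omega=(s_k,h_k)_k$ and $\omega_n'\to\omega'$. Write $H_k(z)=h_k(|z-s_k|)$.

### A. The Limiting Locations Agree

Call a point of $\mathcal A$ *generic* if it lies on no vertical line through a source of $\omega$ or $\omega'$, and on no line through two distinct such sources. We record a consequence of admissibility:

$(*)$ For each $k$, there is a generic point near which $H_k$ is not an element of $\mathcal P$.

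Indeed, every radius in the interval $R_k=\{|z-s_k|:z\in\mathcal A,\ z\ne s_k\}$ is attained at a generic point. If $(*)$ failed, $h_k$ would be a polynomial in $r^2$ of degree at most $6K$ locally on $R_k$, and hence on all of $R_k$. Definition 1 excludes this.

Applying (6) with $s=(-1,0)$ shows that $\int a\,d\mu_n\to\int a\,dz$ for every Lipschitz $a$ with compact support in $\mathcal A$. So (14) gives $F_\omega=F_{\omega'}$ on $\mathcal A$. By Lemma 1 and $(*)$, every source of $\omega$ is a source of $\omega'$. After relabeling, both $s_{k,n}$ and $s'_{k,n}$ tend to $s_k$.

Write $(F_{\omega_n}-F_{\omega_n'})/\delta_n=V_n+S_n$, where

$$V_n=\sum_kp_{k,n}(|z-s'_{k,n}|),\qquad p_{k,n}=\frac{h_{k,n}-g_{k,n}}{\delta_n},$$

$$S_n=\frac1{\delta_n}\sum_k\big[h_{k,n}(|z-s_{k,n}|)-h_{k,n}(|z-s'_{k,n}|)\big].$$

For large $n$ we have $|S_n|\le K\Lambda$. Also $\|V_n+S_n\|_{\mu_n}\to0$, so $\|V_n\|_{\mu_n}$ is bounded. The functions $p_{k,n}$ have no uniform regularity, which is why Theorem 1 is needed at all frequencies.

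### B. A Local Lower Bound

Fix a generic point $z_0$ and a disc $B$ about it whose closure consists of generic points. Let $e_k$ be the unit vector from $s_k$ towards $z_0$. For small $\tau>0$, put

$$I_k=\big(|z_0-s_k|-\tau,\ |z_0-s_k|+\tau\big),\qquad\Sigma_k=\{z_0+te_k:|t|\le\tau\}\subset B.$$

For $l\ne k$ we have $|e_k\cdot e_l|<1$. So, if $\tau$ is small, $|z-s_l|\in I_l$ on all of $\Sigma_k$. Choose a smooth $a_k:\mathbb R^2\to[0,1]$ that equals $1$ near $\Sigma_k$ and has compact support in

$$\{z\in B:|z-s_l|\in I_l\text{ for all }l\ne k\}.$$

Also put $U=\{z\in B:|z-s_l|\in I_l\text{ for all }l\}$. The distance from $s_k$ maps $U$ onto $I_k$.

Let $f_{k,n}$ be $p_{k,n}$ minus its $L^2(I_k)$ projection onto the polynomials in $r^2$ of degree at most $6K$. Then

$$V_n=\sum_kf_{k,n}(|z-s'_{k,n}|)+Q_n,\qquad Q_n\in\mathcal P.$$

Fix a norm on $\mathcal P$. We claim that, for large $n$,

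$$t_n:=\sum_k\|f_{k,n}\|_{L^2(I_k)}+\|Q_n\|\le C\|V_n\|_{\mu_n}.\tag{15}$$

If not, pass to a subsequence and rescale so that $t_n=1$ and $\|V_n\|_{\mu_n}\to0$. We may assume that $f_{k,n}\to f_k$ weakly in $L^2(I_k)$ and that $Q_n\to Q$. Testing against smooth functions supported in $U$ and using (6) gives

$$\sum_kf_k(|z-s_k|)+Q=0\quad\text{on }U.$$

By Lemma 1, each $f_k$ is a polynomial in $r^2$ of degree at most $6K$ on $I_k$. Orthogonality forces $f_k=0$, and then $Q=0$.

Next, integrate $V_n$ against $a_k(z)\,(1_{I_k}f_{k,n})(|z-s'_{k,n}|)$ with respect to $\mu_n$. By (6), this test function is bounded in $L^2(\mu_n)$. So the integral tends to zero, as does the contribution of $Q_n$.

For large $n$, the term with index $l$ involves $f_{l,n}$ only on $I_l$. By (5) for $l\ne k$, and by (6) for $l=k$, we may replace $\mu_n$ by Lebesgue measure with error $o(1)$.

For $l\ne k$, the two distances form a coordinate system on $B$. The resulting term is a bilinear form in $f_{k,n}$ and $f_{l,n}$ whose kernel converges in $L^2$. It tends to zero, because both sequences tend weakly to zero. The term $l=k$ is at least $c\|f_{k,n}\|_{L^2(I_k)}^2$, because $a_k=1$ near $\Sigma_k$. Hence $t_n\to0$, a contradiction. This proves (15).

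### C. The Locations

Along a subsequence, $(s'_{k,n}-s_{k,n})/\delta_n$ converges to a vector $b_k$ for each $k$. Then $S_n\to\sum_kb_k\cdot\nabla H_k$ in distributions.

Put $s(t)=s_{k,n}+t(s'_{k,n}-s_{k,n})$. On $B$, the $k$th term of $S_n$ equals

$$\int_0^1\frac{s'_{k,n}-s_{k,n}}{\delta_n}\cdot\frac{z-s(t)}{|z-s(t)|}\;h'_{k,n}(|z-s(t)|)\,dt,$$

where $h'_{k,n}$ is a Borel version of the derivative, bounded by $\Lambda$. Applying (6) for each $t$ shows that $\int aS_n\,(d\mu_n-dz)\to0$ for smooth $a$ supported in $U$.

By (15), $t_n$ is bounded. Taking weak limits in $V_n+S_n$ therefore gives

$$\sum_k\big[f_k(|z-s_k|)+b_k\cdot\nabla H_k\big]\in\mathcal P\quad\text{on }U,$$

for some $f_k\in L^2(I_k)$. By Lemma 1, each bracket belongs to $\mathcal P$ near $z_0$. The operator $-L_k^2$ preserves $\mathcal P$, kills the radial part, and fixes the other part. Hence

$$b_k\cdot\nabla H_k=\frac{h_k'(r)}r\;b_k\cdot(z-s_k),\qquad r=|z-s_k|,$$

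belongs to $\mathcal P$ near $z_0$.

If $b_k\ne0$, comparison of angular modes shows that $h_k'(r)/r$ is locally a polynomial in $r^2$ of degree less than $6K$. Then $H_k\in\mathcal P$ near $z_0$. Choosing $z_0$ according to $(*)$ rules this out. So all $b_k$ vanish, and

$$d(\omega_n,\omega_n')/\delta_n\to0,\qquad\sup|S_n|\to0,\qquad\|V_n\|_{\mu_n}\to0.\tag{16}$$

### D. The Field

Choose $\rho'<\rho$ so that $\mathcal A'=\mathcal A_{\rho'}(\omega)$ has nonempty interior. For large $n$, it contains $\mathcal A_\rho(\omega_n)$. The distances from $s'_{k,n}$ to its points lie in a fixed compact interval $J_k\subset R_k$.

Cover $J_k$ by finitely many overlapping intervals $I_k$ that arise from generic points. By (15) and (16), on each of them $p_{k,n}$ is within $o(1)$ in $L^2$ of a polynomial in $r^2$ of degree at most $6K$. Polynomials belonging to overlapping intervals differ by $o(1)$, so one polynomial serves on all of $J_k$. Thus $V_n=\tilde Q_n+o(1)$ in $L^2(\mathcal A')$, with $\tilde Q_n\in\mathcal P$.

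By (15) and (16) again, $V_n\to0$ in $L^2$ on a small disc inside $\mathcal A'$. Hence $\tilde Q_n\to0$, and $V_n+S_n\to0$ in $L^2(\mathcal A')$. Both terms in the definition of $\delta_n$ are therefore $o(\delta_n)$, which is impossible. ∎

## Appendix E: Proof of Theorem 3

The estimator uses pairwise tests in the manner of Le Cam and Birgé [17].

Conditions 2 and 3 of Definition 1 are open. So each point of $\mathcal F$ has an admissible neighborhood $\mathcal S\times\mathcal H$. Here $\mathcal S\subset\mathbb R^{2K}$ is a small closed cube of locations. The set $\mathcal H$ consists of the $\Lambda$-Lipschitz profile tuples within a small uniform distance of the given tuple on a long bounded interval. It is compact and convex.

Cover $\mathcal F$ by finitely many such neighborhoods. Their union is admissible. Assume that the path satisfies (7) for this union.

Put $\epsilon=\sigma/\sqrt M+N/M$, and give $\mathbb R^M$ the norm $\|y\|_M^2=M^{-1}\sum_my_m^2$. A *candidate* $\pi$ consists of one of these neighborhoods and a point of a grid of mesh $\epsilon$ in its cube. Let $\mathcal C_\pi\subset\mathbb R^M$ be the set of noiseless data vectors with those locations and with profiles in $\mathcal H$. This set is compact and convex.

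A difference $W$ of two fields is $2K\Lambda$-Lipschitz, so $\big|\|W\|_M-\|W\|_\mu\big|\le CN/M$. Hence (7) gives

$$\operatorname{dist}(\mathcal C_\pi,\mathcal C_{\pi'})\ge c\,d(\pi,\pi')-C\epsilon.\tag{17}$$

For two disjoint sets $\mathcal C_\pi$ and $\mathcal C_{\pi'}$, take the perpendicular bisector of a shortest segment between them. Say that $\pi'$ beats $\pi$ if the data lie in the closed half-space containing $\mathcal C_{\pi'}$. If the sets meet, each candidate beats the other. Define

$$R(\pi)=\max\{d(\pi,\pi'):\pi'\text{ beats }\pi\},$$

and output the locations of a candidate $\hat\pi$ that minimizes $R$.

Some candidate $\pi_0$ has $d(\pi_0,\omega)\le C\epsilon$, and its set $\mathcal C_{\pi_0}$ is within $C\epsilon$ of the true noiseless data. One of $\hat\pi$ and $\pi_0$ beats the other, so

$$d(\hat\pi,\pi_0)\le\max\{R(\hat\pi),R(\pi_0)\}=R(\pi_0).$$

Suppose that $d(\pi,\pi_0)\ge t\epsilon$, with $t$ larger than a constant. By (17), $\pi$ can beat $\pi_0$ only if the component of the noise along a fixed unit vector is at least $ct\epsilon$. That component is sub-Gaussian with parameter $\sigma/\sqrt M\le\epsilon$, so the probability is at most $e^{-ct^2}$.

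At most $Ct^{2K}$ candidates satisfy $d(\pi,\pi_0)\le(t+1)\epsilon$. Therefore

$$\mathbb ER(\pi_0)^2\le C\epsilon^2\Big(1+\sum_{t\ge1}t^{2K+2}e^{-ct^2}\Big)\le C\epsilon^2,$$

which proves (8). ∎

## References

[1] F. Meng, X. Shen, Z. Wang, H. Liu, J. Wang, Y. Zhu, and P. K. Varshney, "Multiple-source ellipsoidal localization using acoustic energy measurements," arXiv:1911.07180, 2019.

[2] E. Zandi and R. Mathar, "Localizing an unknown number of mmW transmitters under path loss model uncertainties," arXiv:1903.03517, 2019.

[3] B. Jin and Z. Zhou, "On the unique identification of finitely many radial heat sources," arXiv:2611.30686, 2026.

[4] J. Chen and U. Mitra, "Unimodality-constrained matrix factorization for non-parametric source localization," arXiv:1711.07457, 2017.

[5] J. Chen and U. Mitra, "Rotated eigenstructure analysis for source localization without energy-decay models," arXiv:1701.08174, 2017.

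[6] S. Choudhary, N. Kumar, S. Narayanan, and U. Mitra, "Active target localization using low-rank matrix completion and unimodal regression," arXiv preprint, 2016.

[7] R. K. Patra, M. Banerjee, and G. Michailidis, "A semi-parametric model for target localization in distributed systems," arXiv:2012.02025, 2020.

[8] J. Unnikrishnan and M. Vetterli, "Sampling high-dimensional bandlimited fields on low-dimensional manifolds," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[9] K. Gröchenig, J. L. Romero, J. Unnikrishnan, and M. Vetterli, "On minimal trajectories for mobile sampling of bandlimited fields," *Appl. Comput. Harmon. Anal.*, vol. 39, 2015.

[10] J. Bourgain and A. Yehudayoff, "Expansion in $\mathrm{SL}_2(\mathbb R)$ and monotone expanders," *Geom. Funct. Anal.*, vol. 23, 2013.

[11] Z. Dvir and A. Wigderson, "Monotone expanders: Constructions and applications," *Theory Comput.*, vol. 6, 2010.

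[12] Y. Bilu and N. Linial, "Lifts, discrepancy and nearly optimal spectral gap," *Combinatorica*, vol. 26, 2006.

[13] S. Mohanty, R. O'Donnell, and P. Paredes, "Explicit near-Ramanujan graphs of every degree," in *Proc. ACM STOC*, 2020.

[14] W. Blaschke and G. Bol, *Geometrie der Gewebe*. Springer, 1938.

[15] D. Marín, J. V. Pereira, and L. Pirio, "On planar webs with infinitesimal automorphisms," in *Inspired by S. S. Chern*. World Scientific, 2006.

[16] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[17] L. Birgé, "Model selection via testing: An alternative to (penalized) maximum likelihood estimators," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 42, 2006.
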